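\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\SU}{\mathsf{SU}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Approximate unitary designs of all orders\\ from $4^n+O(1)$ random Pauli rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\small
We determine how many random Pauli rotations are needed to approximate the Haar measure on $\SU(2^n)$ at all orders at once, for fixed error and large $n$. A product of fewer than $D=4^n-1$ rotations has a singular law. We show that for every fixed integer $w\ge0$, the total variation distance from the Haar measure after $D+w$ steps tends, as $n\to\infty$, to the probability that a Poisson variable of mean $2$ exceeds $w$. In particular, the mixing time to distance $1/4$ is exactly $4^n+2$ for all sufficiently large $n$. The same limit holds for the $t$-design error in diamond distance, maximized over $t$, and for the Pauli walk on $\SO(2^n)$ with $D$ its dimension. The proof uses a determinant inequality from optimal transport.
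\end{quote}

\section{Introduction}

A random Pauli rotation on $n$ qubits is $e^{\mathrm i\theta P}$, where $P$ is a uniformly random nonidentity Pauli operator and $\theta$ is uniform in $[0,2\pi)$. Haah, Liu and Tan~\cite{HLT} proved that the product $U_k$ of $k$ independent such rotations is an $\eps$-approximate unitary $t$-design once $k$ is of order $nt^2+t\log(1/\eps)$. Baer and Haah~\cite{BH} lowered this to $nt+\log(1/\eps)$. Both bounds grow without limit in $t$. We show that the true requirement in diamond distance stops growing, and we find the exact number of steps at which it stops.

Put $N=2^n$ and $D=N^2-1=\dim\SU(N)$. Let $\TV(k)$ be the total variation distance between the law of $U_k$ and the Haar measure. It is nonincreasing in $k$.

\begin{theorem}\label{thm:main}
If $k<D$, then $\TV(k)=1$. For every fixed integer $w\ge0$,
\begin{equation}\label{eq:profile}
\lim_{n\to\infty}\TV(D+w)=1-e^{-2}\sum_{i=0}^{w}\frac{2^i}{i!}.
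\end{equation}
\end{theorem}

For $w=0,1,2,3$ the limits are about $0.865$, $0.594$, $0.323$ and $0.143$. So the least $k$ with $\TV(k)\le1/4$ is $D+3=4^n+2$ for all large $n$.

\begin{corollary}\label{cor:design}
Let $\mathcal C_t^k$ and $\mathcal H_t$ be the channels $\varrho\mapsto\E\,U^{\otimes t}\varrho\,U^{\dagger\otimes t}$ for $U=U_k$ and for Haar random $U$. Then $\sup_{t\ge1}\frac12\|\mathcal C_t^k-\mathcal H_t\|_\diamond$ equals $1$ for $k<D$. For $k=D+w$ with $w\ge0$ fixed, it converges to the right-hand side of \eqref{eq:profile}.
\end{corollary}

The main step is to show that the walk is equidistributed at every polynomial scale well before time $D$. Distances on the group refer to the Riemannian metric given by the normalized norm $(\Tr Z^\dagger Z/N)^{1/2}$.

\begin{theorem}\label{thm:coarse}
Fix $a>0$ and $x>1-e^{-a}$. If $k\ge xD$, then $U_k$ can be coupled to a Haar random $V$ so that $\dist(U_k,V)\le D^{-a}$ with probability $1-o(1)$ as $n\to\infty$.
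\end{theorem}

The orthogonal group is treated in Section~\ref{sec:orth}.

\subsection{Previous mixing bounds}

Earlier work on this walk mostly concerns its spectral gap. The gap at order $t$ was shown to be at least $\frac1{4t}+\frac1D$ in~\cite{HLT}. Baer and Haah~\cite{BH} proved a gap of $1/16$ in all representations, and Dong and Fan~\cite{DF} computed it exactly. Li~\cite{Li} gave small-ball estimates for $k\le2^{n-4}$. The law of $U_k$ has no density, so a gap alone does not bound $\TV(k)$. We know of no earlier upper bound on the total variation mixing time of this walk.

The closest results are for Kac's walk on $\SO(N)$, another walk that adds one angle per step. Oliveira~\cite{Oli} bounded its Wasserstein mixing time by $O(N^2\log N)$, and Pillai and Smith~\cite{PS} obtained that order in total variation. Liu~\cite{Liu} and Jiang~\cite{Jia} improved this to $O(N^2)$. These bounds match the dimension up to a constant factor, and those papers leave cutoff open. Theorem~\ref{thm:main} gives, for Pauli rotations, cutoff with a window of constant width and the limit profile.

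\subsection{Implications}

\paragraph{All orders and all query models.}
For fixed $\eps>0$ and large $n$, the product of $4^n+O_\eps(1)$ random Pauli rotations cannot be told from a Haar random unitary with advantage $\eps$. This holds for any number of adaptive queries, and even if the matrix is handed over.

\paragraph{Optimality.}
The products of $D-1$ Pauli rotations form a null set, whatever their axes and angles. So for large $n$, no other way of sampling axes and angles reaches distance $1/4$ more than three rotations sooner than uniform sampling does.

\paragraph{Scope.}
The results are asymptotic, and we give no rate in \eqref{eq:profile}. They concern additive error, and they do not improve the bound $O(nt)$ when $nt\ll4^n$.

\subsection{Overview of the argument}

A rotation is wasted if its axis occurred before and commutes with all the axes in between. The number of such \emph{repeats} in $D+w$ steps is asymptotically Poisson with mean $2$. If it exceeds $w$, then $U_k$ lies in a null set. This is the lower bound (Section~\ref{sec:repeat}).

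For the upper bound, we first blur $U_k$ by a small Brownian motion. Varying the $j$th angle moves the endpoint around a closed geodesic, in some direction $X_j$. Optimal transport then shows that the density of the endpoint is nearly flat whenever the $X_j$, conditioned on the endpoint, are nearly isotropic. If they are not, the endpoint reveals the axes, and so each step has added about $\log D$ to its entropy (Section~\ref{sec:transport}). Reducing the blur by a factor $e$ costs entropy about $D-k$, the number of directions that the angles do not yet control. Balancing gain and cost gives Theorem~\ref{thm:coarse} (Section~\ref{sec:scales}).

The blur can be removed as soon as the smallest eigenvalue of $\sum_jX_jX_j^{\mathsf T}$ is at least inverse polynomial in $D$. We show that repeats are the only obstruction to this (Section~\ref{sec:eigen}).

Several ideas are borrowed. The determinant inequality is a version, on the group, of Serre's inequality for divergence-free positive tensors~\cite{Ser}; related arguments in nonnegative curvature are in~\cite{Bre}, and entropy is bounded through Stein kernels in~\cite{LNP}. Using $\sum_jX_jX_j^{\mathsf T}$ as a Malliavin covariance follows~\cite{PS}. Controlling a smallest eigenvalue through the trace of an inverse is familiar from~\cite{SV}.

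\section{Geometry and moments}\label{sec:prelim}

Throughout, $n$ is large. A quantity is \emph{negligible} if it is $O(D^{-C})$ for every $C$. Implied constants may depend on parameters that are declared fixed. Integrals and densities refer to the Haar probability measure.

Let $G=\SU(N)$. Its real Lie algebra $\g$ has the inner product $\ip Z{Z'}=\Tr(Z^\dagger Z')/N$, with norm $|Z|$. The matrices $\mathrm iP$ form an orthonormal basis $\cB$. We write $\|\cdot\|$ for operator norms, $\|\cdot\|_\HS$ for the unnormalized Hilbert--Schmidt norm of a linear map on $\g$, and $ZZ^{\mathsf T}$ for the map $Z\ip Z\cdot$. Note that $|[Z,Z']|\le2\|Z\|\,|Z'|$. Gradients are defined by $\ip{\nabla F(y)}Z=\frac{d}{ds}F(e^{sZ}y)|_{s=0}$. We use the following properties.

\begin{itemize}
\item[(G1)] The adjoint representation is absolutely irreducible. Each $B\in\cB$ anticommutes with the same number $\kappa/4=(\frac12+o(1))D$ of elements of $\cB$, and $\sum_B|[B,Z]|^2=\kappa|Z|^2$. The product of two anticommuting elements of $\cB$ lies in $\pm\cB$.
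\item[(G2)] $G$ has nonnegative sectional curvature, diameter at most $2\pi$, and Ricci curvature $\kappa/4$. By the Bakry--\'Emery criterion and~\cite{AS}, for fixed $p\ge2$ and Lipschitz $F$,
\begin{equation}\label{eq:poincare}
\|F-\textstyle\int F\|_{L^p}\le C_pD^{-1/2}\|\nabla F\|_{L^p}.
\end{equation}
\item[(G3)] In every nontrivial irreducible representation, the average of one step has norm at most $15/16$ \cite[Theorem 1.3]{BH}.
\end{itemize}

Write the steps as $g_j=e^{\theta_jB_j}$ with $B_j\in\cB$, and let $U_k=g_1\cdots g_k$. Let $\cF_j$ be generated by the first $j$ steps. Define
\[
X_{j,B}=\Ad_{U_{j-1}}B,\qquad X_j=X_{j,B_j},\qquad S_k=\sum_{j\le k}X_jX_j^{\mathsf T}.
\]
Given $\cF_{j-1}$, the vector $X_j$ is uniform in an orthonormal basis, so
\begin{equation}\label{eq:iso}
\E[X_jX_j^{\mathsf T}\mid\cF_{j-1}]=I/D.
\end{equation}
With $\partial_j=\partial/\partial\theta_j$, we have $\partial_jU_k=X_jU_k$. Also $\partial_jX_l=[X_j,X_l]$ for $l>j$, and $\partial_jX_l=0$ otherwise. Since $\|X_j\|=1$, it follows that
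\begin{equation}\label{eq:dS}
\|\partial_jS_k\|\le4\|S_k\|.
\end{equation}
Let $\Pi_j$ project onto the orthogonal complement of $X_1,\dots,X_j$. Let $r_j\ge D-j$ be its rank, and put $d_j=|\Pi_{j-1}X_j|$.

Set $\tau=n^2$. By (G3), for tensors $T,T'\in\g^{\otimes p}$,
\begin{equation}\label{eq:scramble}
\bigl|\E\ip T{\Ad_{U_\ell}^{\otimes p}T'}-\textstyle\int\ip T{\Ad_V^{\otimes p}T'}\,dV\bigr|\le(15/16)^{\ell}\,|T|\,|T'|,
\end{equation}
and the factor $(15/16)^\ell$ is negligible for $\ell=\tau$.

\begin{lemma}\label{lem:quad}
Fix an even $p$. Let $V$ be Haar random or a product of $\tau$ steps. If $A$ is a linear map on $\g$ and $\|Z\|,\|Z'\|\le1$, then
\[
\Bigl\|\ip{\Ad_VZ}{A\Ad_VZ'}-\ip Z{Z'}\frac{\Tr A}D\Bigr\|_{L^p}=O\Bigl(\frac{\|A\|_\HS}D\Bigr).
\]
\end{lemma}

\begin{proof}
Let $V$ be Haar random, and put $X=\Ad_VZ$ and $X'=\Ad_VZ'$. Schur's lemma gives the mean. The gradient of $\ip X{AX'}$ is $[X,AX']+[X',A^{\mathsf T}X]$, whose norm is at most $2|AX'|+2|A^{\mathsf T}X|$. The function $|AX'|$ is $2\|A\|$-Lipschitz and has mean square at most $\|A\|_\HS^2/D$. By \eqref{eq:poincare} its $L^p$ norm is $O(\|A\|_\HS/\sqrt D)$, and likewise for $|A^{\mathsf T}X|$. Now apply \eqref{eq:poincare} once more. The $p$th moment transfers to the walk by \eqref{eq:scramble}.
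\end{proof}

On the space of traceless symmetric maps of $\g$, let $\mathcal D_j$ be the orthogonal projector onto the maps that are diagonal in the basis $(X_{j,B})_{B}$.

\begin{lemma}\label{lem:chernoff}
Let $k\le D$. Except with negligible probability, $\|S_k\|\le n^2$ and $\|\sum_{j\le k}\mathcal D_j\|\le2n^4$.
\end{lemma}

\begin{proof}
We use the method of~\cite{AW}. Consider an adapted sequence of at most $D$ projectors $H_i$, in dimension at most $D^2$, whose conditional means have norm $O(1/D)$. Since $e^{H_i}=I+(e-1)H_i$, the Golden--Thompson inequality gives $\E\Tr\exp\sum_iH_i=O(D^2)$. Hence $\|\sum_iH_i\|\le n^2$ except with negligible probability. By \eqref{eq:iso} this applies to $S_k$.

For $j>\tau$ and traceless symmetric $A$, Lemma~\ref{lem:quad} gives
\[
\E\bigl[\|\mathcal D_jA\|_\HS^2\mid\cF_{j-1-\tau}\bigr]=\sum_B\E\bigl[\ip{X_{j,B}}{AX_{j,B}}^2\mid\cF_{j-1-\tau}\bigr]=O(\|A\|_\HS^2/D).
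\]
So the argument applies to the $\mathcal D_j$ in each residue class modulo $\tau+1$. The first $\tau$ terms contribute at most $\tau$.
\end{proof}

The next lemma says that after $\tau$ steps, all the vectors of a small subspace have Gaussian-looking Pauli coordinates simultaneously. The eigenfunction argument in its proof is that of Meckes~\cite{Mec}.

\begin{lemma}\label{lem:gauss}
Fix $p$. Let $\mathcal N\subset\g$ have dimension at most $2n^{21}$ and projector $\Pi$, and let $\gamma$ be a standard Gaussian vector in $\mathcal N$. Let $V$ be a product of $\tau$ steps. With probability at least $1-D^{-1/5}$, every polynomial $F$ on $\mathcal N$ of degree at most $p$ satisfies
\[
\Bigl|\frac1D\sum_BF(\sqrt D\,\Pi\Ad_VB)-\E F(\gamma)\Bigr|\le\frac1n\|F(\gamma)\|_{L^2}.
\]
\end{lemma}

\begin{proof}
First let $V$ be Haar random. Let $(e_i)$ be an orthonormal basis of $\mathcal N$, and put $x_{iB}=\sqrt D\ip{e_i}{\Ad_VB}$. Then $\Delta x_{iB}=-\kappa x_{iB}$ and $\nabla x_{iB}=\sqrt D\,[\Ad_VB,e_i]$. By \eqref{eq:poincare}, each fixed moment of $x_{iB}$ is $O(1)$. Next,
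\[
\ip{\nabla x_{iB}}{\nabla x_{lB'}}=D\ip{\Ad_VB}{A\Ad_VB'},\qquad A=\ad_{e_i}^{\mathsf T}\ad_{e_l}.
\]
Here $\Tr A=\kappa\delta_{il}$, and $\|A\|_\HS\le2\sqrt{N\kappa}$ because $\|e_i\|\le\sqrt N$. By Lemma~\ref{lem:quad}, $\kappa^{-1}\ip{\nabla x_{iB}}{\nabla x_{lB'}}$ is within $O(D^{-1/4})$ of $\delta_{il}\delta_{BB'}$ in $L^2$. Integrating by parts on $G$, we get
\[
\E[x_{iB}M]=\E[\partial M/\partial x_{iB}]+O(D^{-1/4})
\]
for each monomial $M$ of bounded degree in these variables. By induction on the degree, their mixed moments of bounded degree are those of independent standard Gaussians, up to $O(D^{-1/4})$. By \eqref{eq:scramble} the same holds for the walk.

So for each nonconstant normalized Hermite polynomial $H$ on $\mathcal N$ of degree at most $p$, the average $\frac1D\sum_BH(\sqrt D\,\Pi\Ad_VB)$ has mean square $O(D^{-1/4})$. There are $n^{O(1)}$ such $H$. By Markov's inequality, the sum of the squared averages is at most $n^{-2}$ with the stated probability. Expand $F$ in the Hermite basis and apply Cauchy--Schwarz.
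\end{proof}

\section{Repeated rotations}\label{sec:repeat}

Step $j$ is a \emph{repeat} if there is an $i<j$ such that $B_i=B_j$ and $B_j$ commutes with $B_{i+1},\dots,B_{j-1}$. Let $R_k$ be the number of repeats among the first $k$ steps.

\begin{lemma}\label{lem:null}
For each $k$ there is a compact null set $\mathcal Z\subset G$ such that $U_k\in\mathcal Z$ whenever $k-R_k<D$.
\end{lemma}

\begin{proof}
A repeat has $X_j=X_i$ for all values of the angles. So if the axes satisfy $k-R_k<D$, the smooth map $(\theta_1,\dots,\theta_k)\mapsto U_k$ has rank less than $D$ everywhere. Its image is compact, and is null by Sard's theorem. There are finitely many sequences of axes.
\end{proof}

\begin{lemma}\label{lem:poisson}
For fixed $w$, the law of $R_{D+w}$ converges to the Poisson law of mean $2$.
\end{lemma}

\begin{proof}
Let $c_j$ be the number of choices of $B_j$ that would make step $j$ a repeat. These choices commute pairwise, so $c_j\le N$. A step deletes the choices that anticommute with $B_j$, and adds $B_j$ if it is absent. By (G1),
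\[
\E[c_{j+1}\mid\cF_{j-1}]=\omega c_j+1,\qquad \omega=\tfrac12+o(1).
\]
Thus $\E c_j=O(1)$, and the martingale differences $c_{j+1}-\omega c_j-1$ have variance $O(N)$. Summing them shows that $\sum_{j\le D+w}c_j/D\to2$ in probability. The numbers $c_j/D$ are the conditional probabilities of a repeat. For adapted events whose conditional probabilities are uniformly $o(1)$ and have sum tending to $2$ in probability, the number that occur is asymptotically Poisson with mean $2$~\cite{Fre}.
\end{proof}

\section{An entropy bound by optimal transport}\label{sec:transport}

For $0<\eta\le1$, let $W$ be Brownian motion on $G$, with generator $\frac12\Delta$, run from the identity for time $u=\eta^2/D$. It is independent of the walk. We need three standard facts.

\begin{itemize}
\item[(H1)] The law of $W$ is conjugation invariant. By Laplacian comparison, $\E\dist(1,W)^2\le\eta^2$.
\item[(H2)] The density of $W$ is smooth, positive, and at most $(C/\eta)^D$. Indeed, the Li--Yau inequality~\cite{LY} for the heat kernel reads $p_u(y)\le p_v(y')(v/u)^{D/2}e^{\dist(y,y')^2/(2(v-u))}$. Take $v=2/D$ and average over $y'$.
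\item[(H3)] There is a standard Gaussian vector $\gamma$ in $\g$, defined jointly with $W$, such that $\E\nabla F(W)=u^{-1/2}\E[F(W)\gamma]$ for smooth $F$ (see~\cite{Dri}). To see this, write $dW_v=W_v\circ d\beta_v$. The process $e^{svZ/u}W_v$ solves the same equation with the added drift $(s/u)\Ad_{W_v}^{-1}Z$. Differentiating Girsanov's formula at $s=0$ gives the claim, with $\gamma=u^{-1/2}\int_0^u\Ad_{W_v}d\beta_v$.
\end{itemize}

Let $f_{k,\eta}$ be the density of $U_kW$. By (H2) and (H3),
\begin{equation}\label{eq:apriori}
f_{k,\eta}^{1/D}\le C/\eta,\qquad\int|\nabla f_{k,\eta}|\le D/\eta.
\end{equation}
We measure flatness by a R\'enyi functional of order close to one:
\[
\Phi(k,\eta)=\int f_{k,\eta}^{1+1/D},\qquad\Psi(k,\eta)=\Phi(k,\eta)-1.
\]
By Jensen's inequality, $\Psi$ is nonnegative and nonincreasing in $k$.

\begin{proposition}\label{prop:det}
Let $V$ have a smooth positive density and be independent of the first $m$ steps. Let $Y=U_mV$ have density $f$, and put $\Sigma(y)=\frac Dm\sum_{j\le m}\E[X_jX_j^{\mathsf T}\mid Y=y]$. Then for every $\lambda>0$,
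\[
\E\bigl[\bigl(f(Y)\det(\Sigma(Y)+\lambda I)\bigr)^{1/D}\bigr]\le1+\lambda+\frac{2\pi\lambda}D\int|\nabla f|.
\]
\end{proposition}

\begin{proof}
We use the following results of McCann~\cite{McC} and of Cordero-Erausquin, McCann and Schmuckenschl\"ager~\cite{CMS}. There is a semiconvex function $\phi$, with Lipschitz constant at most the diameter, such that $T(y)=\exp_y\nabla\phi(y)$ transports $f$ to the Haar measure. At almost every $y$, the function $\phi$ has a Hessian, $T(y)$ is not a cut point of $y$, and
\[
H+\nabla^2\phi\succeq0,\qquad f(y)=J\det(H+\nabla^2\phi).
\]
Here $H$ is the Hessian at $y$ of $\frac12\dist(\cdot,T(y))^2$, and $J$ is the Jacobian of $\exp_y$ at $\nabla\phi(y)$. Nonnegative sectional curvature gives $H\preceq I$ and $J\le1$. Hence $I+\nabla^2\phi\succeq0$ and $f\le\det(I+\nabla^2\phi)$ almost everywhere. Since $\Tr\Sigma=D$, the arithmetic--geometric mean inequality yields
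\[
\bigl(f\det(\Sigma+\lambda I)\bigr)^{1/D}\le\frac1D\Tr\bigl[(\Sigma+\lambda I)(I+\nabla^2\phi)\bigr]
=1+\lambda+\frac1D\Tr(\Sigma\nabla^2\phi)+\frac\lambda D\Tr\nabla^2\phi .
\]

Fix all the random variables except $\theta_j$. As $\theta_j$ varies, $Y$ runs at unit speed around a closed geodesic with direction $X_j$. Along it, $\phi$ is periodic and semiconvex. The pointwise second derivative of a semiconvex function is at most its distributional one, so its average over a period is at most zero. As $Y$ has a density, Fubini's theorem gives $\E\ip{X_j}{\nabla^2\phi(Y)X_j}\le0$. Therefore $\E\Tr(\Sigma\nabla^2\phi)(Y)\le0$.

The same comparison along the circles $e^{\theta B}y$, now with weight $f$, gives
$\int f\Tr\nabla^2\phi\le-\int\ip{\nabla f}{\nabla\phi}\le2\pi\int|\nabla f|$.
\end{proof}

Next we show that $\det\Sigma$ can be small only if the conditioning is expensive. Put
\[
m=\lceil D/n^2\rceil,\qquad L=D/n^{30},\qquad\rho=m(\log L-1)/D.
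\]
Let $\mathcal E$ be the event $\|\sum_{j\le m}\mathcal D_j\|>2n^4$. Its probability is negligible by Lemma~\ref{lem:chernoff}.

\begin{lemma}\label{lem:tilt}
Let $\nu$ be a law of the first $m$ steps, with relative entropy $K$ with respect to their true law. Put $\Sigma=\frac Dm\sum_{j\le m}\E_\nu X_jX_j^{\mathsf T}$. Then for $0<\lambda\le1$,
\[
\det(\Sigma+\lambda I)^{1/D}\ge1-\nu(\mathcal E)-\frac K{\rho D}-n^{-8}\Bigl(1+2\log\frac1\lambda\Bigr).
\]
\end{lemma}

\begin{proof}
Let $q_j(B)=D\,\nu(B_j=B\mid\cF_{j-1})$. Call $B$ heavy at step $j$ if $q_j(B)>L$, and let $b_j$ be the conditional probability that $B_j$ is heavy. The chain rule for relative entropy gives
\[
K\ge\sum_j\E_\nu\frac1D\sum_B\bigl(q_j(B)\log q_j(B)-q_j(B)+1\bigr)\ge(\log L-1)\sum_j\E_\nu b_j,
\]
since every term of the inner sum is nonnegative.

Write
\[
\sum_{B\text{ not heavy}}q_j(B)X_{j,B}X_{j,B}^{\mathsf T}=(1-b_j)I+E_j.
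\]
Then $E_j$ lies in the range of $\mathcal D_j$, and $\|E_j\|_\HS^2\le LD$. For traceless symmetric $A$ we have $\ip A{\sum_jE_j}=\sum_j\ip{\mathcal D_jA}{E_j}$. So outside $\mathcal E$, Cauchy--Schwarz gives
\[
\Bigl\|\frac1m\sum_jE_j\Bigr\|_\HS^2\le\frac{2n^4LD}m\le2Dn^{-24}.
\]
Now $\Sigma=\frac1m\sum_j\E_\nu\sum_Bq_j(B)X_{j,B}X_{j,B}^{\mathsf T}$. Discarding the heavy terms and the event $\mathcal E$ removes only positive semidefinite matrices. Hence $\Sigma\succeq\alpha I+E$, where
\[
1\ge\alpha\ge1-\nu(\mathcal E)-K/(\rho D),\qquad\|E\|_\HS^2\le2Dn^{-24}.
\]
All but $2Dn^{-8}$ eigenvalues of $\Sigma+\lambda I$ are therefore at least $\alpha-n^{-8}$, and all are at least $\lambda$. So $\det(\Sigma+\lambda I)^{1/D}\ge(\alpha-n^{-8})_+\lambda^{2n^{-8}}$, which implies the claim.
\end{proof}

\begin{proposition}\label{prop:contract}
Fix $a>0$. Uniformly in $k,\ell\ge0$ and $D^{-a}\le\eta\le1$,
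\[
\Psi(k+\ell,\eta)\le2D^{-(1-o(1))\ell/D}\,\Psi(k,\eta)+O(n^{-7}).
\]
\end{proposition}

\begin{proof}
Let $V$ have density $f_0=f_{k,\eta}$, so that $Y=U_mV$ has density $f=f_{k+m,\eta}$. Write $\Phi_0=\Phi(k,\eta)$ and $\Phi_1=\Phi(k+m,\eta)$, and similarly $\Psi_0,\Psi_1$. The law $\nu_y$ of the $m$ steps given $Y=y$ has density $f_0(U_m^{-1}y)/f(y)$ with respect to their true law. Let $K(y)$ be its relative entropy. Jensen's inequality gives
\[
\Phi_0=\E f_0(V)^{1/D}\ge\E\bigl[f(Y)^{1/D}e^{K(Y)/D}\bigr]\ge\Phi_1+\frac1D\E\bigl[f(Y)^{1/D}K(Y)\bigr].
\]
Insert Lemma~\ref{lem:tilt} into Proposition~\ref{prop:det}, with $\lambda=D^{-a-1}$. By \eqref{eq:apriori}, the right-hand side there is $1+O(1/D)$, and $\E[f(Y)^{1/D}\nu_Y(\mathcal E)]$ is negligible. We obtain
\[
\Phi_1-\rho^{-1}(\Phi_0-\Phi_1)\le1+\delta\Phi_1,\qquad\delta=O(n^{-7}).
\]
With $\rho'=\rho(1-\delta)$ and $\delta'=\delta/(1-\delta)$, this reads $\Psi_1-\delta'\le(\Psi_0-\delta')/(1+\rho')$. Iterate $\lfloor\ell/m\rfloor$ times, and note that $\rho'=(1-o(1))m\log D/D=o(1)$.
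\end{proof}

\section{Mixing at polynomial scales}\label{sec:scales}

On its own, Proposition~\ref{prop:contract} reaches the scale $D^{-a}$ after about $aD$ steps, which is too late when $a>1$. The remedy is that the angles already smooth the law in $k$ directions.

\begin{lemma}\label{lem:bulk}
Fix $0<x<1$ and let $k=\lceil xD\rceil$. Except with negligible probability, $S_k$ has at least $(x-o(1))D$ eigenvalues that are at least $n^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\tau<j\le k$, and condition on $\cF_{j-1-\tau}$. The projector $\Pi_{j-1-\tau}$ has rank at least $(1-x)D$. By Lemma~\ref{lem:quad}, $|\Pi_{j-1-\tau}X_j|^2\ge\frac34(1-x)$ except with probability $O(1/D)$. By \eqref{eq:iso}, $|(\Pi_{j-1-\tau}-\Pi_{j-1})X_j|^2$ has mean at most $\tau/D$. So $d_j^2\ge(1-x)/2$ fails with conditional probability $O(\tau/D)$. The probability of $n^2$ failures in a given residue class modulo $\tau+1$ is at most $C^{n^2}/(n^2)!$, which is negligible.

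We may thus assume that all but $O(n^4)$ of the $X_j$ have $d_j^2\ge(1-x)/2$. The Gram matrix of these vectors has determinant at least $((1-x)/2)^D$ and trace at most $D$. If $s$ of its eigenvalues are below $n^{-1/2}$, its determinant is at most $n^{-s/2}e^D$. Hence $s=O(D/\log n)$. Its eigenvalues are the nonzero eigenvalues of a partial sum of $S_k$.
\end{proof}

\begin{proposition}\label{prop:refine}
Fix $a>0$ and $0<x<1$, and let $k=\lceil xD\rceil$. For $D^{-a}\le\eta'\le\eta\le n^{-5}$,
\[
\Phi(k,\eta')\le(\eta/\eta')^{1-x+o(1)}\,\Phi(k,\eta).
\]
\end{proposition}

\begin{proof}
Let $Y=U_kW$, $f=f_{k,\eta}$, $\lambda=1/n$ and $\Gamma=(S_k+\lambda I)^{-1}$. For smooth $F$ we have $\partial_j[F(Y)]=\ip{X_j}{\nabla F(Y)}$, so
\[
\nabla F(Y)=\sum_j\Gamma X_j\,\partial_j[F(Y)]+\lambda\Gamma\,\nabla F(Y).
\]
Integrate by parts in the angles for the first term, and use (H3) for the second. This gives $\E\nabla F(Y)=\E[F(Y)\xi]$, where
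\[
\xi=-\sum_j\partial_j(\Gamma X_j)+u^{-1/2}\lambda\Gamma\Ad_{U_k}\gamma .
\]
Thus $\nabla\log f(Y)=-\E[\xi\mid Y]$.

The following hold except with negligible probability. By \eqref{eq:dS} and Lemma~\ref{lem:chernoff}, the first term of $\xi$ has norm at most $4Dn^4$, which is $o(\sqrt{D/u})$ because $\sqrt{D/u}=D/\eta$. By Lemma~\ref{lem:bulk}, $\Tr(\lambda\Gamma)^2\le(1-x+o(1))D$. Gaussian concentration then gives $|\xi|^2\le(1-x+o(1))D/u$.

In all cases $|\xi|\le D^{O(1)}(1+|\gamma|)$ and $f^{1/D}\le D^{O(1)}$, so the exceptional event contributes negligibly below. The heat equation and Jensen's inequality give
\[
-\frac{\partial\Phi}{\partial u}=\frac{1+1/D}{2D}\,\E\bigl[f(Y)^{1/D}|\nabla\log f(Y)|^2\bigr]
\le\frac{1+1/D}{2D}\,\E\bigl[f(Y)^{1/D}|\xi|^2\bigr]\le\frac{1-x+o(1)}{2u}\,\Phi .
\]
Integrate in $u=\eta^2/D$.
\end{proof}

\begin{proposition}\label{prop:blur}
Fix $a>0$ and $x>1-e^{-a}$. If $\eta=D^{-a}$ and $k\ge xD$, then $U_kW$ is within $o(1)$ of the Haar measure in total variation.
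\end{proposition}

\begin{proof}
Fix a large integer $M$. Put $h=a/M$, $h'=a/(M-1)$ and $x_i=1-(1-h')^i$. We take $M$ so large that $h'<1$ and $x_M<x$. We claim that
\[
\Psi(\lceil x_iD\rceil,D^{-ih})=O(n^{-7})\qquad(1\le i\le M).
\]
For $i=1$, use $\Phi(0,D^{-h})\le CD^h$, Proposition~\ref{prop:contract}, and $x_1=h'>h$. If the claim holds for $i$, then Proposition~\ref{prop:refine} gives
\[
\Phi(\lceil x_iD\rceil,D^{-(i+1)h})\le D^{h(1-x_i)+o(1)}.
\]
Since $x_{i+1}-x_i=h'(1-x_i)$, Proposition~\ref{prop:contract} gives the claim for $i+1$.

Let $f$ be the density reached at $i=M$. As $\log f\le D(f^{1/D}-1)$, we have $\int f\log_+f\le D\Psi+1=O(Dn^{-7})$. So the set where $f>e^{D/n^2}$ carries $f$-mass $o(1)$. The rest of $f$ has $L^2$ norm at most $e^{D/(2n^2)}$. By (G3) and the Peter--Weyl theorem, $\lceil16D/n^2\rceil$ further steps bring it within $e^{-D/(2n^2)}$ of a constant in $L^2$. The total number of steps is less than $xD$, and more steps cannot increase the distance.
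\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coarse}]
Apply Proposition~\ref{prop:blur} with some $a'>a$ such that $x>1-e^{-a'}$. By (H1), $\dist(U_k,U_kW)\le D^{-a}$ with probability $1-o(1)$.
\end{proof}

\section{The smallest eigenvalue}\label{sec:eigen}

In this section $w\ge0$ is fixed and $k=D+w$.

\begin{proposition}\label{prop:eigen}
For every $\eps>0$ there is an $a$ such that, for all large $n$,
\[
\Pr\bigl[R_k\le w\ \text{ and }\ \lambda_{\min}(S_k)<D^{-a}\bigr]\le\eps .
\]
\end{proposition}

No step can be set aside as a mere source of randomness, since at most $w$ are spare. We begin with the overlap of $X_j$ with its recent predecessors,
\[
Q_j=\sum_{\ell=1}^\tau\ip{X_{j-\ell}}{X_j}^2\qquad(j>\tau).
\]

\begin{lemma}\label{lem:local}
Uniformly in $j$, we have $\Pr[Q_j\ge\frac13]=O(1/D)$ and
\[
\Pr[Q_j>1-1/n\text{ and step $j$ is not a repeat}]=o(1/D).
\]
\end{lemma}

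\begin{proof}
For $i<j$ we have $\ip{X_i}{X_j}=\ip{B_i}{\Ad_{g_{i+1}\cdots g_{j-1}}B_j}$. Apply \eqref{eq:scramble} with $T=T'=\frac1D\sum_BB^{\otimes4}$, which has squared norm $1/D$. The Haar term is $O(D^{-2})$ by Lemma~\ref{lem:quad}. So
\[
\E\ip{X_{j-\ell}}{X_j}^4\le(15/16)^{\ell-1}/D+O(D^{-2}).
\]
The triangle inequality in $L^2$ gives $\E Q_j^2=O(1/D)$, and the first claim follows. Put $\ell_0=\lceil\log^2n\rceil$. In the same way, the terms of $Q_j$ with $\ell>\ell_0$ sum to more than $1/n$ with probability $o(1/D)$. Let $Q'$ be the sum of the other terms.

Let $\mathcal A\in\cF_{j-1}$ be the event that the labels in $\mathbb F_2^{2n}$ of $B_{j-\ell_0},\dots,B_{j-1}$ are linearly independent, and that $\cos^22\theta_l$ and $\sin^22\theta_l$ are at most $1-2/n$ for each of these steps. It fails with probability $O(\ell_0/\sqrt n)$. By \eqref{eq:iso}, $\Pr[Q'>\frac12\mid\cF_{j-1}]\le2\ell_0/D$. So $\Pr[\mathcal A^c,\ Q'>\frac12]=o(1/D)$.

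Assume $\mathcal A$. For $j-\ell_0\le i<j$, expand $Z_i=\Ad_{g_{i+1}\cdots g_{j-1}}^{-1}B_i$ in the basis $\cB$. Conjugation by $g_l$ fixes a basis element $B$ that commutes with $B_l$. Otherwise it sends $B$ to $\cos(2\theta_l)B\pm\sin(2\theta_l)BB_l$. The terms of $Z_i$ are thus multiples of the products $B_i\prod_{l\in J}B_l$, with $J\subseteq\{i+1,\dots,j-1\}$. By linear independence, different pairs $(i,J)$ give different basis elements. So at most one $\ip{Z_i}{B_j}=\ip{X_i}{X_j}$ is nonzero, and it is a single product of sines and cosines. If $B_i$ commutes with $B_{i+1},\dots,B_{j-1}$, then $Z_i=B_i$ and step $j$ is a repeat. Otherwise the product has at least one factor, and $Q'\le1-2/n$.
\end{proof}

Call step $j$ \emph{weak} if $d_j^2<r_{j-1}/(2D)$. Call it \emph{degenerate} if $r_{j-1}\ge1$ and $d_j<1/D$. Repeats with $r_{j-1}\ge1$ are degenerate, and degenerate steps are weak.

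\begin{lemma}\label{lem:weak}
The number of weak steps among the first $k$ is bounded in probability as $n\to\infty$. With probability $1-o(1)$, every degenerate step among them is a repeat.
\end{lemma}

\begin{proof}
(Step 0: $j\le2\tau+1$.) By \eqref{eq:iso}, $\E(1-d_j^2)\le j/D$. So with probability $1-o(1)$ none of these steps is weak.

(Step 1: $2\tau+1<j\le D-n^{21}$.) Condition on $\cF_{j-1-2\tau}$. Let $\Pi=\Pi_{j-1-2\tau}$, which has rank $r\ge D-j$. Let $\Pi'=\Pi_{j-1-\tau}$, $\mathcal I=\{j-\tau,\dots,j-1\}$ and $\delta=n^{-4}$. Consider three conditions.
\begin{itemize}
\item[(a)] $|\frac Dr\ip{X_i}{\Pi X_l}-\ip{X_i}{X_l}|\le\delta$ for all $i,l\in\mathcal I\cup\{j\}$.
\item[(b)] $|(\Pi-\Pi')X_j|^2\le\delta r/D$.
\item[(c)] $|(\Pi-\Pi')X_i|^2\le\delta r/D$ for $i\in\mathcal I$, and $|\ip{X_i}{X_l}|\le\delta$ for distinct $i,l\in\mathcal I$.
\end{itemize}
For (a), apply Lemma~\ref{lem:quad} with $p=4$ and $V=g_{j-2\tau}\cdots g_{j-1-\tau}$, conditioning on the later steps. It fails with probability $O(\tau^2\delta^{-4}r^{-2})$. For (b), note that $\Pi-\Pi'$ is an $\cF_{j-1-\tau}$-measurable projector of rank at most $\tau$, and apply the lemma with $p=2$ and $V=g_{j-\tau}\cdots g_{j-1}$. It fails with probability $O(\tau^2\delta^{-2}r^{-2})$. By \eqref{eq:iso}, condition (c) fails with probability $O(\tau^2\delta^{-2}r^{-1})$.

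If (a) and (b) hold and step $j$ is weak, then $|(\Pi'-\Pi_{j-1})X_j|^2\ge r/(3D)$. By \eqref{eq:iso}, this last event has probability at most $3\tau/r$ given $\cF_{j-1}$. Condition (c) is $\cF_{j-1}$-measurable. Therefore
\[
\Pr[\text{step $j$ is weak and one of (a), (b), (c) fails}]=O\bigl(n^{20}/(D-j)^2\bigr),
\]
and the sum of these probabilities over $j$ is $o(1)$.

Suppose all three conditions hold. Then the Gram matrix of the vectors $\sqrt{D/r}\,\Pi'X_i$, $i\in\mathcal I\cup\{j\}$, is entrywise within $2\delta$ of the Gram matrix of the $X_i$. Its block indexed by $\mathcal I$ is $I+O(\tau\delta)$ in operator norm. Since $d_j$ is the distance from $\Pi'X_j$ to the span of the $\Pi'X_i$ with $i\in\mathcal I$, the Schur complement formula gives
\[
\frac Dr\,d_j^2=1-Q_j+O(n^{-2}).
\]
So a weak step has $Q_j\ge\frac13$, and a degenerate step has $Q_j>1-1/n$. By Lemma~\ref{lem:local}, this range contains $O(1)$ weak steps and $o(1)$ degenerate non-repeats in expectation.

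(Step 2: $D-n^{21}<j\le k$.) Let $\mathcal N_j$ be the range of $\Pi_{j-1-\tau}$. By Steps 0 and 1, with probability $1-o(1)$ all these spaces have dimension at most $2n^{21}$. Fix $p\ge8$. Given $\cF_{j-1-\tau}$, apply Lemma~\ref{lem:gauss} to $\Ad_{U_{j-1-\tau}}^{-1}\mathcal N_j$ and $V=g_{j-\tau}\cdots g_{j-1}$. With probability $1-o(1)$, the dimension bound and the conclusion of the lemma hold for all $j$ in this range. For each $j$ they form an $\cF_{j-1}$-measurable event, on which we now work.

The range of $\Pi_{j-1}$ lies in $\mathcal N_j$. It depends on $V$, but the lemma covers all polynomials at once. Suppose $r=r_{j-1}\ge1$. The polynomial $F(z)=(|\Pi_{j-1}z|^2-r)^4$ has $\|F(\gamma)\|_{L^2}=O(r^2)$. Hence
\[
\Pr[\text{step $j$ is weak}\mid\cF_{j-1}]\le C/r^2\le C/\max(1,D-j+1)^2,
\]
with $C$ independent of $p$. These bounds have sum $O(1)$, which proves the first claim.

For the second claim, let $\eps>0$. There is a real polynomial $q$ with $q(0)=1$ whose mean square under the standard Gaussian is at most $\eps$. Indeed, the normalized Hermite polynomials satisfy $\sum_iH_{2i}(0)^2=\sum_i\binom{2i}i4^{-i}=\infty$, so a multiple of a long partial sum of $\sum_iH_i(0)H_i$ will do. Take $p\ge2\deg q$ and $F(z)=q(\ip ez)^2$, where $e$ is a unit vector in the range of $\Pi_{j-1}$. A degenerate step has $\sqrt D\,|\ip e{X_j}|<D^{-1/2}$. So for large $n$ its conditional probability is at most $2\eps$. The probability of any degenerate step in this range is therefore at most
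\[
o(1)+\sum_j\min\bigl\{2\eps,\ C/\max(1,D-j+1)^2\bigr\}.
\]
The sum tends to zero with $\eps$, uniformly in $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eigen}]
Suppose that $R_k\le w$ and that every degenerate step is a repeat. Each of the at least $D$ other steps lowers $r_j$ by one until it reaches zero. So $S_k$ is invertible. Moreover, every step has $d_j=0$ or $d_j\ge1/D$.

Let $T_j=D+\Tr S_j^+$, where $S_j^+$ is the pseudoinverse. If $d_j=0$, then $T_j\le T_{j-1}$. If $d_j>0$, the formula for a rank-one update of a pseudoinverse gives $T_j=T_{j-1}+(1+\ip{X_j}{S_{j-1}^+X_j})/d_j^2$. That is,
\[
\frac{T_j}{T_{j-1}}=1+\frac{y_j}{Dd_j^2},\qquad y_j=\frac{D\,(1+\ip{X_j}{S_{j-1}^+X_j})}{T_{j-1}}.
\]
Here $0\le y_j\le D$, and $\E y_j=1$ by \eqref{eq:iso}. A weak step multiplies $T$ by at most $1+D^2$. Any other step multiplies it by at most $1+2y_j/\max(1,D-j+1)$. Hence
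\[
\log T_k\le\log D+\#\{\text{weak steps}\}\log(1+D^2)+\sum_{j\le k}\frac{2y_j}{\max(1,D-j+1)}.
\]
The last sum has mean $O(\log D)$. By Lemma~\ref{lem:weak} and Markov's inequality, there is an $a$ for which the right-hand side is at most $a\log D$ with probability at least $1-\eps/2$. Finally, $\lambda_{\min}(S_k)\ge1/T_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:null} gives $\TV(k)=1$ for $k<D$, and $\TV(D+w)\ge\Pr[R_{D+w}>w]$. By Lemma~\ref{lem:poisson}, it remains to prove the matching upper bound.

Let $k=D+w$, take $\eps$ and $a>0$ as in Proposition~\ref{prop:eigen}, and put $\sigma=D^{-a}$. Let $\chi$ be the function of $\lambda_{\min}(S_k)$ that is $0$ below $\sigma/2$, is $1$ above $\sigma$, and is linear in between. By \eqref{eq:dS} and $\|S_k\|\le k$, the vector $\chi S_k^{-1}X_j$ is Lipschitz in $\theta_j$, with derivative of norm at most $32k/\sigma^2$. For smooth $F$ with $0\le F\le1$, integration by parts gives
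\[
\bigl|\E[\chi\nabla F(U_k)]\bigr|=\Bigl|\E\Bigl[F(U_k)\sum_j\partial_j(\chi S_k^{-1}X_j)\Bigr]\Bigr|\le32k^2/\sigma^2.
\]
Apply this to the translates $F(e^{sZ}\,\cdot)$ and integrate over $0\le s\le1$. We get
\[
\bigl|\E[\chi\,(F(e^ZU_k)-F(U_k))]\bigr|\le32k^2|Z|/\sigma^2 .
\]
Now take $\eta=D^{-2a-3}$ and write $W=e^Z$ with $|Z|=\dist(1,W)$. By (H1),
\[
|\E F(WU_k)-\E F(U_k)|\le\Pr[\chi<1]+32k^2\eta/\sigma^2\le\Pr[R_k>w]+\eps+o(1).
\]
Also by (H1), $WU_k$ has the same law as $U_kW$. That law is within $o(1)$ of the Haar measure by Proposition~\ref{prop:blur}, applied with $x=1$. So $\TV(k)\le\Pr[R_k>w]+\eps+o(1)$, and $\eps$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:design}]
For every $t$, convexity gives $\frac12\|\mathcal C_t^k-\mathcal H_t\|_\diamond\le\TV(k)$. Conversely, fix $n$ and enlarge the set $\mathcal Z$ of Lemma~\ref{lem:null} by the finite center of $G$. It remains compact and null, so its $\delta$-neighborhood has Haar measure tending to zero with $\delta$. Tomography of $t$ copies of the Choi state estimates $U$ up to the center, with error tending to zero as $t\to\infty$. Test whether the estimate is within $\delta$ of $\mathcal Z$. Letting $t\to\infty$ and then $\delta\to0$ shows that the supremum over $t$ is at least $\Pr[k-R_k<D]$. Now use Lemma~\ref{lem:poisson} and Theorem~\ref{thm:main}.
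\end{proof}

\section{Orthogonal designs}\label{sec:orth}

The orthogonal Pauli walk of~\cite{HLT} draws $P$ uniformly from the Pauli operators with an odd number of $\sigma^y$ factors. The corresponding matrices $\mathrm iP$ form an orthonormal basis $\cB$ of $\mathfrak{so}(N)$.

\begin{theorem}
Theorems~\ref{thm:main} and~\ref{thm:coarse} and Corollary~\ref{cor:design} hold for the orthogonal Pauli walk on $\SO(N)$, with $D=N(N-1)/2$. In particular, its mixing time to distance $1/4$ is $N(N-1)/2+3$ for all large $n$.
\end{theorem}

\begin{proof}
The proofs above used only (G1)--(G3), the fact that $\cB$ consists of distinct Pauli operators times $\mathrm i$, the finiteness of the center, and $D=\Theta(N^2)$. We check (G1)--(G3).

For $N\ge8$ the algebra $\mathfrak{so}(N)$ is simple. So the invariant form $\sum_B|[B,Z]|^2$ equals $\kappa|Z|^2$, and each basis element anticommutes with exactly $\kappa/4$ others. For $\sigma^y\otimes1$, these others are $\sigma^x\otimes P'$ and $\sigma^z\otimes P'$, where $P'$ has an odd number of $\sigma^y$ factors. There are $N(N-2)/4=(\frac12+o(1))D$ of them. The product of two anticommuting basis elements is half their commutator, so it lies in $\pm\cB$. This gives (G1). Every element of $\SO(N)$ has a real logarithm of operator norm at most $\pi$, and the metric is bi-invariant, which gives (G2). Finally, Dong and Fan~\cite[Section 1.3]{DF} show that the gap on $\SO(N)$ is $(N-8)/(8(N-1))\ge1/15$ for $n\ge4$, which gives (G3).
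\end{proof}

\end{document}
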